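\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{informal}{Informal Theorem}
\newtheorem{property}{Property}

\begin{document}

\title{Tight Bounds for Selling with Few Prices\\ under an Imprecise Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers one item to $m$ i.i.d.\ buyers and knows their value distribution up to earth mover's distance $\epsilon$. We determine what fraction of the optimal max-min revenue $R$ can always be guaranteed by a second price auction whose common reserve is drawn from at most $k$ values. The answer depends on $\eta=m\epsilon/R$. For one buyer, where $k$ is the menu size, the fraction is exactly $(1-\sqrt{\eta/k})_+^2$. In particular, the guarantee of Li, Lu and Ye for deterministic prices cannot be improved. We also find the exact fraction for one buyer with a regular estimate. For every number of buyers, the fraction is $\Theta\big((1-\sqrt{\eta/k})_+^2\big)$ for arbitrary estimates and $\Theta\big(\min\{e^{-\eta/(k+1)},(me^{-\eta})^{1/k}\}\big)$ for regular ones, with absolute constants. The case $k=1$ settles, up to these constants, their question on the approximation ratio of a fixed reserve. For arbitrary estimates and $\eta<1$, that ratio converges to $\frac12\big(1-\sqrt{\eta(2-\eta)}\big)$ as $m\to\infty$.
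\end{abstract}

\section{Introduction}
When the value distribution is known, a single number often suffices to maximize revenue. By \citet{myerson}, a posted price is optimal for one buyer, and a second price auction with a fixed reserve is optimal for i.i.d.\ regular buyers. A real seller has only an estimate of the distribution, obtained for instance from samples \citep{cole}. \citet{lly} model this by letting an adversary choose the true distribution within a given earth mover's distance of the estimate. In their model one number no longer suffices: even for one buyer, the optimal mechanism draws its price from a continuum. This paper measures what is lost by a seller who uses one price, or a few.

\subsection{Our Problem and Results}
Let $\epsilon$ be the radius of the adversary's ball, and let $R$ be the best worst-case revenue of a dominant strategy truthful mechanism. For one buyer and $\epsilon\le R$, \citet[Theorems 3 and 4]{lly} show that a deterministic price guarantees $R-2\sqrt{\epsilon R}+\epsilon$, and give an instance in which it loses at least $\frac12\sqrt{\epsilon R}$. For several buyers, they suggest that a fixed reserve stays approximately optimal, and they ask for its approximation ratio.

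We study both questions for a seller who may randomize over $k$ prices. With $m$ buyers the relevant parameter is $\eta=m\epsilon/R$, the total error relative to the revenue. We write $x_+=\max\{x,0\}$. Section~\ref{sec_single} solves the single buyer case exactly.

\begin{informal}
With one buyer, the fraction of $R$ that menus of size $k$ can always guarantee is exactly $(1-\sqrt{\eta/k})_+^2$. For regular estimates it is exactly the root $t\in(0,1)$ of $\ln(1/t)-1+t=\eta/k$.
\end{informal}

The formal statements are Theorems~\ref{thm_single} and~\ref{thm_single_reg}. In both classes, allowing $k$ menu entries has the same effect as dividing the error by $k$. For $k=1$, the guarantee $R-2\sqrt{\epsilon R}+\epsilon$ is best possible for every $\epsilon\le R$, including its lower order term. To keep a $1-\delta$ fraction of $R$, about $4\eta/\delta^2$ entries are necessary and sufficient when $\delta$ is small, and regularity halves this number. Section~\ref{sec_multi} turns to auctions.

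\begin{informal}
With $m$ i.i.d.\ buyers, the fraction of $R$ that second price auctions with $k$ possible values of a common reserve can always guarantee is, up to absolute constant factors,
\[
\big(1-\sqrt{\eta/k}\big)_+^2\ \text{ for arbitrary estimates},\qquad
\min\big\{e^{-\eta/(k+1)},\,(me^{-\eta})^{1/k}\big\}\ \text{ for regular estimates}.
\]
\end{informal}

See Theorems~\ref{thm_multi} and~\ref{thm_multi_reg}. Thus a fixed reserve has a positive ratio for arbitrary estimates if and only if $\eta<1$. For regular estimates it is a constant approximation if and only if $\eta=O(1)$. The exponent in the regular case changes from $\eta/k$ for one buyer to $\eta/(k+1)$ in a large market, so competition is worth one additional price. For a fixed reserve we have two finer results.

\begin{informal}
Let $\eta<1$. For arbitrary estimates, the worst-case ratio of a fixed reserve is $\frac12\big(1-\sqrt{\eta(2-\eta)}\big)+O(1/m)$. For regular estimates it is $1-\Theta\big(\min\{\sqrt\eta,\ \eta+1/m\}\big)$.
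\end{informal}

These are Theorems~\ref{thm_fixed} and~\ref{thm_fixed_reg}. None of our proofs requires knowing the optimal robust auction.

\subsection{Previous Work on Robust Mechanism Design}
Three lines of work are close to ours.
\begin{itemize}
\item \textbf{Neighborhoods of an estimate.} \citet{bs} study pricing in a Prokhorov ball. For the earth mover's distance and one buyer, \citet{lly} and \citet{chw} solve the max-min problem for a given estimate, and \citet{mll} study a satisficing version. \citet{hn} prove, for one buyer and any number of items, that the square root of the optimal revenue changes by at most $\sqrt\epsilon$ within the ball. Their sharp inequality compares two Bayesian optima. Our lower bounds need something different, namely instances in which few prices suffer the full loss while the robust optimum suffers none.
\item \textbf{Small menus.} \citet{wang} and \citet{ekl} analyze finite menus for one buyer when the seller knows statistics such as the support, the mean or the variance. We know of no earlier worst-case trade-off between menu size and earth mover's error beyond the bounds of \citet{lly} for $k=1$.
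\item \textbf{Reserve prices.} Under moment information, \citet{suz} finds the best fixed reserve and \citet{bt} find the best random reserve. When an i.i.d.\ distribution is known exactly but may be irregular, a fixed reserve is a tight $2$-approximation \citep{chms,hartline}. Theorem~\ref{thm_fixed} extends this factor to positive radii, and its instance builds on the usual tight example of a sure value together with a remote tail.
\end{itemize}
We borrow three further tools. Discounting all prices by a common factor goes back to \citet{bbhm}, who attribute it to Nisan, and it is also used by \citet{lly} and \citet{hn}. We combine it with systematic sampling \citep{madow}. Finally, the equation $\ln(1/t)-1+t=\eta$ appears in the analysis of one price against the equal revenue distribution in \citet[Theorem 4]{lly}.

\section{Preliminaries}
There are $m\ge1$ buyers with i.i.d.\ nonnegative values for one item. For a distribution $G$, let $q_G(v)$ be the probability of a value at least $v$. The seller knows an estimate $F$ and a radius $\epsilon>0$. The true distribution lies in the ball
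\[
\EMD(F,\epsilon)=\Big\{G:\ \int_0^\infty|q_F(v)-q_G(v)|\,dv\le\epsilon\Big\}.
\]
Mechanisms may be randomized. They are dominant strategy incentive compatible and individually rational, and without loss a buyer of value zero pays nothing. By \citet{myerson}, a buyer then faces a lottery over posted prices once the other bids are fixed. Let $\Rev(\cM,G)$ be the expected revenue and $\OPT(G)=\sup_\cM\Rev(\cM,G)$. The \emph{guarantee} of $\cM$ and the \emph{robust optimum} are
\[
W(\cM)=\inf_{G\in\EMD(F,\epsilon)}\Rev(\cM,G),\qquad R=\sup_\cM W(\cM)\le\OPT(F).
\]
We assume throughout that $R>0$ and $\OPT(F)<\infty$.

Let $P_1(q)=1-(1-q)^m$ and $P_2(q)=P_1(q)-qP_1'(q)$. These are the probabilities of at least one and at least two successes in $m$ trials. The second price auction with reserve $r\ge0$ earns
\begin{equation}\label{eq_rev}
\Rev(r,G)=rP_1(q_G(r))+\int_r^\infty P_2(q_G(v))\,dv .
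\end{equation}
Replacing $q_G$ by $\min\{q_G,q_F\}$ keeps $G$ in the ball and does not increase \eqref{eq_rev}. So for these auctions we may assume $q_G\le q_F$. We will use the bounds
\begin{equation}\label{eq_P}
\frac{\min\{1,mq\}}2\le\frac{mq}{1+(m-1)q}\le P_1(q)\le mq,\qquad P_2(q)\le\frac{(mq)^2}2 .
\end{equation}
The second inequality is Bernoulli's inequality $(1-q)^{-m}\ge1+mq/(1-q)$, and the last two are union bounds.

We identify a distribution $\Phi$ over reserves with the corresponding auction. Let $D_k$ be the supremum of $W(\Phi)$ over all $\Phi$ supported on at most $k$ points, and let $D_\infty$ be the supremum over all $\Phi$. When $m=1$, we have $D_\infty=R$, and $D_k$ is the best guarantee of a menu with $k$ non-null entries, since the jumps of the allocation rule are the prices.

We call $F$ \emph{regular} if the revenue curve $q\,v_F(q)$ is concave on $(0,1]$, where $v_F(q)=\sup\{v:q_F(v)\ge q\}$. The true distribution need not be regular. For $\eta>0$, our objects of study are
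\[
\rho_{m,k}(\eta)=\inf\big\{D_k/R:\ (F,\epsilon)\text{ satisfies } m\epsilon\le\eta R\big\}
\]
and the same infimum $\rho^{\reg}_{m,k}(\eta)$ over regular $F$. All the guarantees below decrease with $\eta$, so in proving them we may take $\eta=m\epsilon/R$.

We record three simple properties. The first describes the adversary's moves. A \emph{cap} of height $y$ at $u$ lowers $q_F$ to at most $y$ on $[u,\infty)$. Its \emph{cost} is $\int_u^\infty(q_F(v)-y)_+\,dv$.

\begin{property}\label{pr_cap}
Let $q$ be obtained from $q_F$ by finitely many caps of total cost at most $\epsilon$. If $\Phi$ has finite support, then $W(\Phi)$ is at most the $\Phi$-average of \eqref{eq_rev} with $q$ in place of $q_G$.
\end{property}
\begin{proof}
The only issue is that $q$ need not be left-continuous. Suppose there are $n\ge1$ caps, and let $\delta\in(0,1)$. Apply each cap on $(u-\delta\epsilon/n,\infty)$ instead, and mix the result with weight $\delta$ on $F$. This gives a distribution $G$ at distance at most $(1-\delta)(1+\delta)\epsilon$ from $F$, with $q_G\le\min\{q+\delta,q_F\}$ on $(0,\infty)$. Let $\delta\to0$ and use dominated convergence.
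\end{proof}

\begin{property}\label{pr_opt}
Let $\kappa\ge0$ and $a>0$. If $q_G(v)\le a/(v-\kappa)$ for all $v>\kappa$, then $\OPT(G)\le\kappa+ma$. Consequently, if $\kappa+ma<R$, then
\[
\int_\kappa^\infty\Big(q_F(v)-\frac a{v-\kappa}\Big)_+dv>\epsilon .
\]
\end{property}
\begin{proof}
A price $r$ that is accepted with probability $y\le q_G(r)$ earns $ry\le\kappa y+a$. So each buyer pays in expectation at most $a$ plus $\kappa$ times his winning probability, and we sum over the buyers. If the integral were at most $\epsilon$, lowering $q_F$ to at most $a/(v-\kappa)$ on $(\kappa,\infty)$ would give a distribution $G$ in the ball with $\OPT(G)<R$, which is impossible.
\end{proof}

\begin{property}\label{pr_reg}
Let $F$ be regular, $a>0$ and $\kappa\in\mathbb R$. The values $v\ge0$ with $v>\kappa$ and $q_F(v)\ge a/(v-\kappa)$ form an interval. For $\kappa=-a$ this interval contains $0$.
\end{property}
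\begin{proof}
With $q=a/(v-\kappa)$, the inequality says that $q\le1$ and $q\,v_F(q)\ge\kappa q+a$. A concave function lies above a line on an interval. The last claim holds because $q_F(0)=1$.
\end{proof}

\section{Single Buyer Case}\label{sec_single}
For one buyer, the trade-off between menu size and robustness has a closed form.

\begin{theorem}\label{thm_single}
For every $k\ge1$ and $\eta>0$, we have $\rho_{1,k}(\eta)=\big(1-\sqrt{\eta/k}\big)_+^2$.
\end{theorem}

The proof uses three lemmas, which we state for any number of buyers because Section~\ref{sec_multi} needs them too. The first replaces an arbitrary random reserve by $k$ discounted quantiles.

\begin{lemma}\label{lem_sample}
For every reserve distribution $\Phi$, every $k\ge1$ and every $\beta\in(0,1)$, there are quantiles $r_1,\dots,r_k$ of $\Phi$ such that the uniform distribution $\Psi$ on $\beta r_1,\dots,\beta r_k$ satisfies
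\[
W(\Psi)\ge\beta\Big(W(\Phi)-\frac{m\epsilon}{k(1-\beta)}\Big).
\]
Moreover,
\begin{equation}\label{eq_sample}
D_k\ge\big(\sqrt{D_\infty}-\sqrt{m\epsilon/k}\big)_+^2
\quad\text{and}\quad
D_1\ge\big(\sqrt{\Rev(r,F)}-\sqrt{m\epsilon}\big)_+^2\ \text{ for every }r .
\end{equation}
\end{lemma}
\begin{proof}
For $U\in(0,1)$, let $\Phi_U$ be uniform on the points $r_j=\Phi^{-1}((j-1+U)/k)$, $j=1,\dots,k$. The average of $\Phi_U$ over a uniform $U$ is $\Phi$. So we can fix $U$ with
\begin{equation}\label{eq_U}
\Rev(\Phi_U,F)\ge\Rev(\Phi,F).
\end{equation}
The preimage of an interval $I$ under $\Phi^{-1}$ is an interval of length $\Phi(I)$, and hence $\Phi_U(I)\le\Phi(I)+1/k$. Integrating over level sets, we get for every bounded $g\ge0$ whose superlevel sets are intervals
\begin{equation}\label{eq_disc}
\int g\,d\Phi_U\le\int g\,d\Phi+\frac{\sup g}k .
\end{equation}

Fix $G$ in the ball with $q_G\le q_F$. Couple value profiles $v\sim F^m$ and $w\sim G^m$ through their quantiles, so that $w\le v$ and $\E\|v-w\|_1\le m\epsilon$. Let $v_1\ge v_2$ and $w_1\ge w_2$ be the two largest entries of each profile, with $v_2=w_2=0$ if $m=1$. Then $w_1\le v_1$, $w_2\le v_2$, and $(v_1-w_1)+(v_2-w_2)\le\|v-w\|_1$.

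The payment under reserve $r$ and top bids $x\ge y$ is $\pi_r(x,y)=\max\{r,y\}\mathbf 1[r\le x]$. Put $x=\min\{v_1,w_1/\beta\}\ge w_1$. Then
\begin{equation}\label{eq_sandwich}
\beta^{-1}\pi_{\beta r}(w_1,w_2)\ge\pi_r(x,w_2)\ge\pi_r(w_1,w_2).
\end{equation}
Also $\pi_r(v_1,v_2)-\pi_r(x,w_2)=g_1(r)+g_2(r)$, where
\[
g_1(r)=r\,\mathbf 1[x<r\le v_1],\qquad g_2(r)=\max\{r,v_2\}-\max\{r,w_2\}.
\]
Both functions are nonnegative, and their superlevel sets are intervals. The function $g_1$ vanishes unless $w_1<\beta v_1$, and in that case it is at most $v_1\le(v_1-w_1)/(1-\beta)$. The function $g_2$ is at most $v_2-w_2$. Therefore
\begin{equation}\label{eq_sup}
\sup g_1+\sup g_2\le\|v-w\|_1/(1-\beta).
\end{equation}
Applying \eqref{eq_disc} to $g_1$ and $g_2$ gives
\[
\int\pi_r(x,w_2)\,d\Phi_U\ge\int\pi_r(x,w_2)\,d\Phi+\int\pi_r(v_1,v_2)\,d(\Phi_U-\Phi)-\frac{\|v-w\|_1}{k(1-\beta)} .
\]
Take expectations. The middle term on the right becomes nonnegative by \eqref{eq_U}. By \eqref{eq_sandwich},
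\[
\beta^{-1}\Rev(\Psi,G)\ge\Rev(\Phi,G)-\frac{m\epsilon}{k(1-\beta)} .
\]
Since $U$ does not depend on $G$, the first claim follows.

For $A\ge0$ and $c>0$ we have
\begin{equation}\label{eq_beta}
\sup_{0<\beta<1}\beta\Big(A-\frac c{1-\beta}\Big)=(\sqrt A-\sqrt c)_+^2 ,
\end{equation}
and for $c<A$ the supremum is attained at $1-\beta=\sqrt{c/A}$, where it equals $\beta^2A$. This gives the first bound in \eqref{eq_sample}. For the second, \eqref{eq_sandwich} and \eqref{eq_sup} give directly $\beta^{-1}\Rev(\beta r,G)\ge\Rev(r,F)-m\epsilon/(1-\beta)$.
\end{proof}

The next lemma shows that revenue which is available at infinitely many scales is safe from the adversary. The seller spreads her prices over so many scales that little of the budget $\epsilon$ is left for each.

\begin{lemma}\label{lem_tail}
Suppose $\limsup_{v\to\infty}v\,q_F(v)\ge a>0$. For every $\delta>0$ there is a finitely supported $\Phi$ such that every $G\in\EMD(F,\epsilon)$ satisfies $\E_{r\sim\Phi}[r\,q_G(r)]\ge a-\delta$, and $q_G(r)\le\delta$ on the support of $\Phi$. In particular, $D_\infty\ge ma$.
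\end{lemma}
\begin{proof}
Fix $\beta\in(0,1)$ and $n$. Choose $h_1,\dots,h_n$ with $h_iq_F(h_i)\ge\beta a$ and $\beta h_{i+1}\ge h_i$, and let $\Phi$ be uniform on the prices $\beta h_i$. On $[\beta h_i,h_i]$ we have $q_F-q_G\ge q_F(h_i)-q_G(\beta h_i)$. These intervals do not overlap, so
\[
\sum_i(1-\beta)h_i\big(q_F(h_i)-q_G(\beta h_i)\big)\le\epsilon .
\]
Thus $\E[r\,q_G(r)]\ge\beta^2a-\epsilon/((1-\beta)n)$, which is at least $a-\delta$ for suitable $\beta$ and $n$. Comparing $q_G$ and $q_F$ on $[r/2,r]$ gives $q_G(r)\le q_F(r/2)+2\epsilon/r$. This is at most $\delta$ at all our prices if $h_1$ is large. Finally, \eqref{eq_rev} and \eqref{eq_P} give $W(\Phi)\ge m(a-\delta)/(1+m\delta)$ for $\delta<a$, and we let $\delta\to0$.
\end{proof}

Our hard estimate repeats a point mass, which is a fragile instance for a single price, at widely separated scales. For $a>0$ and $H\ge2$, put $h_0=0$ and $h_i=aH^i$ for $i\ge1$. The \emph{staircase} $F_{a,H}$ is defined by $q_F(v)=H^{-i}$ for $v\in(h_{i-1},h_i]$.

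\begin{lemma}\label{lem_stair}
For $F=F_{a,H}$ and all $m,k,\epsilon$, we have $R=D_\infty=ma$ and
\[
D_k\le\big(\sqrt{ma}-\sqrt{m\epsilon/k}\big)_+^2+2m^2a/H .
\]
\end{lemma}
\begin{proof}
We have $v\,q_F(v)\le a$, with equality at every $h_i$ with $i\ge1$. So Property~\ref{pr_opt} and Lemma~\ref{lem_tail} give $R=D_\infty=ma$.

Fix $k$ reserves. For each reserve $r\in(h_{i-1},h_i)$, place at $r$ a cap of height
\[
y=\max\Big\{H^{-i-1},\ H^{-i}-\frac{\epsilon}{k(h_i-r)}\Big\},
\]
and take $y=H^{-i-1}$ if $r=h_i$. The cost is $(h_i-r)(H^{-i}-y)\le\epsilon/k$. Writing $r=\beta h_i$ and using \eqref{eq_beta}, we get
\[
ry\le a/H+\big(\sqrt a-\sqrt{\epsilon/k}\big)_+^2 .
\]
After capping, the first term of \eqref{eq_rev} is at most $mry$, and it is zero for $r=0$. The second term is at most $\frac{m^2}2\sum_{i\ge1}h_iH^{-2i}\le m^2a/H$. Property~\ref{pr_cap} completes the proof.
\end{proof}

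\begin{proof}[Proof of Theorem~\ref{thm_single}]
For one buyer $D_\infty=R$, so \eqref{eq_sample} gives $\rho_{1,k}(\eta)\ge(1-\sqrt{\eta/k})_+^2$. For the reverse inequality, apply Lemma~\ref{lem_stair} with $\epsilon=\eta a$ and let $H\to\infty$.
\end{proof}

\subsection{Regular Distribution}
The staircase is far from regular, and regularity does improve the ratio. For $x>0$, let $t(x)\in(0,1)$ be the root of $\ln(1/t)-1+t=x$. It satisfies $e^{-1-x}\le t(x)\le e^{-x}$, and $1-t(x)\sim\sqrt{2x}$ as $x\to0$.

\begin{theorem}\label{thm_single_reg}
For every $k\ge1$ and $\eta>0$, we have $\rho^{\reg}_{1,k}(\eta)=t(\eta/k)$.
\end{theorem}

The seller will use geometric prices. For $b>0$ and $\theta\in(0,1)$, the \emph{$n$-grid} of the interval $J=[b,b\theta^{-n}]$ consists of the prices $r_j=b\theta^{-j}$ with $0\le j<n$. Since $q_G\le q_G(r_j)$ on $[r_j,r_j/\theta]$, every $G$ satisfies
\begin{equation}\label{eq_grid}
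\frac1n\sum_jr_jq_G(r_j)\ge\frac{\theta}{n(1-\theta)}\int_Jq_G(v)\,dv .
\end{equation}
Because $\ln(1/\theta)\ge1-\theta$, it follows that
\begin{equation}\label{eq_grid2}
\int_Jq_G(v)\,dv\ge\int_J\frac av\,dv\quad\Longrightarrow\quad\frac1n\sum_jr_jq_G(r_j)\ge\theta a .
\end{equation}

The hard estimate, for any number of buyers, is the distribution $F_a$ with $q_F(v)=a/(v+a)$. It is regular, since its revenue curve is $a(1-q)$. Property~\ref{pr_opt} and Lemma~\ref{lem_tail} give $R=ma$ at every radius, so $\eta=\epsilon/a$. For $\theta\in(0,1)$, a cap of height $\theta q_F(u)$ at any point $u\ge0$ costs
\begin{equation}\label{eq_cost}
\int_u^{(u+a)/\theta-a}\Big(\frac a{v+a}-\frac{\theta a}{u+a}\Big)dv=a\big(\ln(1/\theta)-1+\theta\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_single_reg}]
Take $F=F_a$ and $\epsilon=\eta a$. Given $k$ prices, place a cap of height $t(\eta/k)\,q_F(r)$ at each price $r$. By \eqref{eq_cost} the total cost is $\epsilon$, and every price now earns at most $t(\eta/k)\,a$. Hence $\rho^{\reg}_{1,k}(\eta)\le t(\eta/k)$.

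Conversely, let $F$ be regular, fix $0<a<R$, and put $t=t(\epsilon/(ka))$. By Property~\ref{pr_reg}, the set $E=\{v>0:q_F(v)\ge a/v\}$ is an interval, with endpoints $a\le b\le b'\le\infty$. By Property~\ref{pr_opt}, $\int_E(q_F(v)-a/v)\,dv>\epsilon$, so $b<b'$. Let $G$ be any distribution in the ball.

If $b'\le bt^{-k}$, use the $k$-grid of $[b,b']$, which has $\theta\ge t$. Since $\int_Eq_G\ge\int_Eq_F-\epsilon\ge\int_E(a/v)\,dv$, a uniformly random grid price earns at least $ta$ by \eqref{eq_grid2}.

If $b'>bt^{-k}$, use the $k$-grid of $J=[b,bt^{-k}]$. Here $\int_Jq_G\ge ka\ln(1/t)-\epsilon=ka(1-t)$, so the revenue is at least $ta$ by \eqref{eq_grid}.

In both cases $D_k\ge a\,t(\epsilon/(ka))$. Letting $a\to R$ proves the theorem.
\end{proof}

\section{Multiple Buyer Case}\label{sec_multi}
With several buyers, the revenue is not linear in $G$, and a random reserve need not attain $R$. We access $R$ only through Property~\ref{pr_opt} and the bound $R\le\OPT(F)$. We first treat every $k$ and then sharpen the results for $k=1$.

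\subsection{Second Price With Few Reserves}
\begin{theorem}\label{thm_multi}
Let $m,k\ge1$.
\begin{enumerate}
\item For given $\epsilon>0$ and $D_\infty>0$, the infimum of $D_k$ over all estimates is $\big(\sqrt{D_\infty}-\sqrt{m\epsilon/k}\big)_+^2$.
\item For every $\eta>0$, we have $\frac1{32}\big(1-\sqrt{\eta/k}\big)_+^2\le\rho_{m,k}(\eta)\le\big(1-\sqrt{\eta/k}\big)_+^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 and the upper bound in part 2 follow from \eqref{eq_sample} and Lemma~\ref{lem_stair} with $H\to\infty$. For the remaining bound assume $\eta<k$, and put
\[
\delta=1-\sqrt{\eta/k},\qquad\kappa=\delta R/4,\qquad a=(1-\delta/2)R/m .
\]
Then $\kappa+ma<R$. By Property~\ref{pr_opt} there is a bounded set $E\subset(\kappa,\infty)$ with $\int_E(q_F(v)-a/v)\,dv>\epsilon$. Every $G$ in the ball therefore has $\int_Eq_G\ge a\int_Edv/v$. In other words, a price with density proportional to $1/v$ on $E$ guarantees revenue $a$ from a single buyer.

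Apply Lemma~\ref{lem_sample} to this price, for a single buyer, with
\[
1-\beta=\sqrt{\frac{\epsilon}{ka}}=\frac{1-\delta}{\sqrt{1-\delta/2}}\le1-\frac\delta2 .
\]
We obtain prices $\beta\kappa\le p_1\le\dots\le p_k$ such that $\frac1k\sum_jp_jq_G(p_j)\ge\beta^2a$ for all $G$ in the ball.

In the auction, use reserve $p_1$ with probability $1/2$, and a uniformly random $p_j$ otherwise. If $mq_G(p_1)\ge1$, then by \eqref{eq_P} the revenue is at least $p_1/4\ge\delta^2R/32$. Otherwise $mq_G(p_j)<1$ for every $j$, and by \eqref{eq_P} the revenue is at least $m\beta^2a/4\ge\delta^2R/32$.
\end{proof}

For regular estimates, competition helps. To defeat a low reserve, the adversary must make the typical second bid small and also make high bids rare. In a large market this costs twice as much as defeating a posted price.

\begin{theorem}\label{thm_multi_reg}
Let $m,k\ge1$ and $\eta>0$, and put $\tau=\min\{e^{-\eta/(k+1)},(me^{-\eta})^{1/k}\}$. Then
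\[
\tau/4800\le\rho^{\reg}_{m,k}(\eta)\le2\tau .
\]
\end{theorem}

Write $\sigma=\max\{\tau,1/m\}\le1$. The definition of $\tau$ is equivalent to
\begin{equation}\label{eq_tau}
\tau^k\sigma=e^{-\eta}.
\end{equation}
We begin with the adversary's side.

\begin{lemma}\label{lem_hard}
For $F=F_a$ and $\epsilon=\eta a$, we have $D_k\le2\tau R$.
\end{lemma}
\begin{proof}
Recall that $R=ma$. Fix reserves $r_1\le\dots\le r_k$. Let $u_0=a(m\sigma-1)$, so that $0\le u_0\le\tau R$ and $q_F(u_0)=1/(m\sigma)$. Put $u=\max\{r_1,u_0\}$. Place a cap of height $\tau\sigma q_F(u)\le\tau/m$ at $u$, and a cap of height $\tau q_F(r_j)$ at each $r_j$ with $j\ge2$. By \eqref{eq_cost} and \eqref{eq_tau}, the total cost is at most $a\ln(1/(\tau^k\sigma))=\epsilon$.

Consider \eqref{eq_rev} for a reserve $r_j$ after capping. The part of the integral beyond $u$ is at most
\[
\frac{m^2}2\int_0^\infty\min\Big\{\frac\tau m,\frac av\Big\}^2dv=\tau R .
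\]
If $r_j\ge u$, the rest is the first term, which is at most $mr_j\tau q_F(r_j)\le\tau R$. If $r_j<u$, then $u=u_0$, and the rest is at most $r_j+(u-r_j)\le\tau R$. Now apply Property~\ref{pr_cap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_multi_reg}]
Lemma~\ref{lem_hard} gives the upper bound. For $m=1$ the lower bound follows from Theorem~\ref{thm_single_reg}, because $t(\eta/k)\ge\tau/e$. So let $m\ge2$, let $F$ be regular, and set
\[
s=\tau/50,\qquad\kappa=sR,\qquad a=(1-2s)R/m,\qquad B=R/s,\qquad B'=R/s^k .
\]
Note that $ma\ge R/2$ and $\kappa+ma<R$. By Properties~\ref{pr_reg} and~\ref{pr_opt}, the set $E=\{v>\kappa:q_F(v)\ge a/(v-\kappa)\}$ is an interval, and
\begin{equation}\label{eq_excess}
\int_E\Big(q_F(v)-\frac a{v-\kappa}\Big)dv>\epsilon .
\end{equation}

\emph{The auction.} If $E\subseteq[0,B']$, let $J$ be the closure of $E\cap[B,B']$. Otherwise let $J=[B,B']$. If $J$ has length zero, use reserve $0$. If $J$ has positive length, which forces $k\ge2$, use reserve $0$ with probability $1/2$ and a uniformly random point of the $(k-1)$-grid of $J$ otherwise. This grid has $\theta\ge s$.

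Fix $G$ in the ball. If $\Rev(0,G)\ge\kappa/48$, the auction earns at least $\kappa/96=\tau R/4800$. Assume from now on that $\Rev(0,G)<\kappa/48$.

For $q\le1/m$ we have $P_2(q)\ge\binom m2q^2(1-q)^{m-2}\ge(mq)^2/(4e)$. By monotonicity, $P_2(q)\ge\min\{1,mq\}^2/12$ for all $q$. Since $\Rev(0,G)\ge vP_2(q_G(v))$ for every $v$, we conclude that
\begin{equation}\label{eq_thin}
mq_G(v)\le\tfrac12\sqrt{\kappa/v}\qquad\text{for all }v\ge\kappa .
\end{equation}
We claim that $J$ has positive length and that the average of $r\,q_G(r)$ over its grid is at least $sa$.

\emph{Case 1: $E\subseteq[0,B']$.} By \eqref{eq_excess}, the function $q_G(v)-a/(v-\kappa)$ has a positive integral over $E$. It is negative on $(\kappa,B]$, because there $\kappa v\le R^2$ and \eqref{eq_thin} gives $q_G(v)\le R/(2mv)\le a/v$. So its integral over $J$ is positive. Hence $J$ has positive length and $\int_Jq_G\ge\int_J(a/v)\,dv$. The claim follows from \eqref{eq_grid2}.

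\emph{Case 2: $E$ contains a point beyond $B'$.} At that point $q_F(v)\ge a/(v+a)$. By Property~\ref{pr_reg}, the same inequality holds on all of $[0,B']$. Using $\kappa+a\le2\sigma R$ and \eqref{eq_tau}, we get
\[
\int_\kappa^{B'}q_F\ge a\ln\frac{B'}{\kappa+a}\ge a\ln\frac1{2\sigma s^k}=a(\eta+k\ln50-\ln2).
\]
Next, \eqref{eq_tau} gives $\eta\le2k\ln(1/\tau)$, and $\tau\ln(1/\tau)\le1/e$. Hence
\[
\epsilon=\frac{a\eta}{1-2s}\le a\eta+4as\eta\le a(\eta+0.06k).
\]
Finally, \eqref{eq_thin} gives $\int_\kappa^Bq_G\le\sqrt{\kappa B}/m=R/m\le2a$. Together these yield
\[
\int_B^{B'}q_G\ge a\big(k\ln50-\ln2-0.06k-2\big)\ge ak .
\]
So $J=[B,B']$ has positive length, and \eqref{eq_grid} with $\theta=s$ proves the claim.

By \eqref{eq_thin}, $mq_G(r)\le1$ at every grid point. The claim and \eqref{eq_P} now show that the auction earns at least $\frac12\cdot\frac m2\cdot sa\ge sR/8\ge\tau R/4800$.
\end{proof}

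\subsection{Second Price With Fixed Reserve}
For a fixed reserve we can remove the constant factor from Theorem~\ref{thm_multi} in large markets. For $0<\eta<1$, let
\[
\gamma(\eta)=\frac{1-\sqrt{\eta(2-\eta)}}2 ,
\]
which is the unique solution of $\gamma+(\sqrt\gamma+\sqrt\eta)^2=1$.

\begin{theorem}\label{thm_fixed}
For every $m\ge1$ and every estimate $F$,
\begin{equation}\label{eq_fixed}
R\le\Big(1-\frac1m\Big)D_1+\big(\sqrt{D_1}+\sqrt{m\epsilon}\big)^2 .
\end{equation}
For $0<\eta<1$ we have $\rho_{m,1}(\eta)\ge\gamma(\eta)$, and if $m\ge3$ also $\rho_{m,1}(\eta)\le\gamma(\eta)+\frac2{m-2}$. For $\eta\ge1$ we have $\rho_{m,1}(\eta)=0$.
\end{theorem}
\begin{proof}
Let $\kappa=(1-1/m)D_1$ and $\kappa<r<v$. Every $G$ in the ball has $q_G(r)\ge y$, where $y=q_F(v)-\epsilon/(v-r)$. If $y>0$, then reserve $r$ and \eqref{eq_P} give
\[
D_1\ge\frac{rmy}{1+(m-1)y},\qquad\text{that is,}\qquad y\le\frac{D_1/m}{r-\kappa}.
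\]
The last inequality is trivial if $y\le0$. Therefore
\[
q_F(v)\le\inf_{\kappa<r<v}\Big(\frac{D_1/m}{r-\kappa}+\frac\epsilon{v-r}\Big)=\frac{(\sqrt{D_1/m}+\sqrt\epsilon)^2}{v-\kappa}.
\]
Property~\ref{pr_opt} now yields \eqref{eq_fixed}. Dividing by $R$ shows that $d=D_1/R$ satisfies $d+(\sqrt d+\sqrt\eta)^2\ge1$, so $d\ge\gamma(\eta)$ when $\eta<1$. The statement for $\eta\ge1$ is part of Theorem~\ref{thm_multi}.

It remains to construct the instance. Let $m\ge3$, $\eta<1$ and $\gamma=\gamma(\eta)$, and put
\[
\epsilon=\eta/m,\qquad a=\frac{1-\gamma}{m-2},\qquad c=\gamma+2\epsilon .
\]
Let $F$ be the distribution of $\max\{c,X\}$, where $X$ is drawn from the staircase $F_{a,H}$.

We first show that $R\ge1$, so that $m\epsilon\le\eta R$. Draw a price as in Lemma~\ref{lem_tail} with $\delta<\min\{a,1\}$, and offer it to the first $m-2$ buyers in turn. If all decline, run a second price auction without reserve between the last two. This mechanism is truthful. Under any $G$ in the ball, each stage is reached with probability at least $(1-\delta)^m$, whatever the price. A value drawn from $G$ falls short of $c$ by at most $\epsilon$ in expectation, so the last stage earns at least $c-2\epsilon$ when reached. The guarantee is thus at least
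\[
(1-\delta)^m\big((m-2)(a-\delta)+c-2\epsilon\big),
\]
which tends to $1$ as $\delta\to0$.

A fixed reserve $r\le c$ earns at most $c+m^2a/H$ under $F$ itself, and $c\le\gamma+2/m$. Against a reserve $r>c$, the cap from the proof of Lemma~\ref{lem_stair} applies unchanged. It leaves at most $(\sqrt{ma}-\sqrt\eta)_+^2+2m^2a/H$. The function $x\mapsto(\sqrt x-\sqrt\eta)_+^2$ is nondecreasing and $1$-Lipschitz, and it equals $\gamma$ at $x=1-\gamma$. Since $ma\le1-\gamma+\frac2{m-2}$, we obtain $D_1\le\gamma+\frac2{m-2}+2m^2a/H$. Let $H\to\infty$.
\end{proof}

For a regular estimate and a small error, the ratio is close to $1$, and the informative quantity is the loss. It has order $\sqrt\eta$ up to $\eta=1/m^2$, stays at order $1/m$ up to $\eta=1/m$, and is linear in $\eta$ from there to $\eta=1$.

\begin{theorem}\label{thm_fixed_reg}
For every $m\ge1$ and $0<\eta\le1$,
\[
\tfrac1{60}\min\{\sqrt\eta,\ \eta+1/m\}\le1-\rho^{\reg}_{m,1}(\eta)\le2\min\{\sqrt\eta,\ \eta+1/m\}.
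\]
\end{theorem}
\begin{proof}
We use two classical facts about a regular $F$. They are $\sup_r\Rev(r,F)=\OPT(F)$ \citep{myerson} and $\Rev(0,F)\ge(1-1/m)\OPT(F)$ \citep{bk}. See \citet{hartline} for the treatment by revenue curves; both facts pass to unbounded supports by truncation. The first fact and \eqref{eq_sample} give $D_1\ge(1-2\sqrt\eta)R$. The second highest value is $1$-Lipschitz in the $\ell_1$ norm, so the second fact gives $D_1\ge(1-1/m-\eta)R$. This proves the right inequality.

For the left inequality, let $t=t(\eta)\ge e^{-2}$. From $\eta=\int_t^1(1/x-1)\,dx\le(1-t)^2/(2t)$ we get $1-t\ge\sqrt\eta/2$. By Theorem~\ref{thm_single_reg}, this settles $m=1$.

For $m\ge2$, take $F=F_a$ and $\epsilon=\eta a$, so that $R=ma$. Fix a reserve $r$ and let $q=q_F(r)$, so that $r=a(1-q)/q$. Since $(P_1(x)/x)'=-P_2(x)/x^2$, formula \eqref{eq_rev} gives
\[
\Rev(r,F)=a\,\frac{1-q}q\,P_1(q)+a\Big(m-\frac{P_1(q)}q\Big)=R-aP_1(q).
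\]
If $q\le1/(2m)$, place a cap of height $tq$ at $r$. It costs $\epsilon$ by \eqref{eq_cost}, and it lowers the revenue by at least
\[
r\big(P_1(q)-P_1(tq)\big)\ge r(1-t)q\,P_1'(q)=(1-t)(1-q)^mR\ge\sqrt\eta\,R/4 .
\]
If $q>1/(2m)$, then $aP_1(q)\ge R/(3m)$ by \eqref{eq_P}. Place a cap of height $t/(2m)$ at the point $u>r$ with $q_F(u)=1/(2m)$. It removes area exactly $\epsilon$ from under the graph of $q_F$, all at heights $x\in[t/(2m),1/(2m)]$. At these heights
\[
P_2'(x)=m(m-1)x(1-x)^{m-2}\ge(m-1)t/4\ge m/60 .
\]
So the revenue falls by a further $m\epsilon/60=\eta R/60$ at least. In both cases Property~\ref{pr_cap} gives the claimed loss.
\end{proof}

\section{Conclusion and Future Direction}
We determined the cost of using few prices under earth mover's error. The bounds are exact for one buyer, for $k$ reserves compared with an arbitrary random reserve, and for a fixed reserve in the large market limit with arbitrary estimates. Elsewhere they are tight up to absolute constants, which we did not optimize. Two questions about these constants seem natural. The first is whether $\rho_{m,k}(\eta)$ tends to $\gamma(\eta/k)$ as $m\to\infty$ whenever $\eta<k$, so that $k$ prices again act like dividing the error by $k$. The second is whether $F_a$ is exactly the worst regular estimate for a fixed reserve for every number of buyers, as it is for one.

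\end{document}
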